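# DISCOUNTED MARKOV DECISION PROCESSES WITH SUBADDITIVE UTILITY FUNCTIONS AND BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the expected utility of the total discounted reward in Markov decision processes with countable states, compact action sets and bounded nonnegative rewards. A policy may use the time, the current state and a memory with $K$ values. For every continuous, nondecreasing, concave utility vanishing at zero, we construct such a policy earning at least the fraction $1-14\sqrt{(\log K)/K}$ of the optimum. The bound does not depend on the model, the discount factor or the utility, and its order is best possible up to the factor $\sqrt{\log K}$. A model-independent memory bound also holds, for each relative accuracy, for nondecreasing subadditive utilities that vanish continuously at zero and are uniformly continuous on logarithmic scales. Among continuous nondecreasing self-similar utilities, subadditivity is necessary and sufficient for such a bound.

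## 1. Introduction

This paper concerns how much of the past must be remembered in order to maximize an expected utility in a discounted Markov decision process (MDP). For exponential utilities the time and the current state suffice (Chung and Sobel[6]). For an arbitrary continuous utility $g$, Kadota, Kurano and Yasuda[7, Theorems 3.1–3.3] obtained an optimality equation and built a $g$-optimal policy from it. Their policy also keeps the exact reward accumulated so far, which is a real number. Enlarged states are likewise used by Kreps[9] and, in Borel spaces, by Bäuerle and Rieder[3].

Later work replaces this real number by a finite statistic at the price of an additive error. Wu and Xu[11] use a grid whose size grows with the horizon. Bertrand et al.[4] obtain finite-memory $\varepsilon$-optimal policies for piecewise Lipschitz utilities in finite MDP's with integer rewards and integer $1/\beta$. Their bounds depend on the size of the rewards and on the Lipschitz constant. For a different objective, that of visiting a set infinitely often, Kiefer et al.[8] showed that a clock and one bit suffice for $\varepsilon$-optimality.

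Here we work in the model of [7] and ask for a *relative* error $\varepsilon$, with a memory that does not depend on the model. The clock is not counted as memory. For continuous nondecreasing utilities with $g(0)=0$ we prove the following.

- For concave $g$, the accumulated reward can be replaced by a statistic with $O(\varepsilon^{-2}\log(1/\varepsilon))$ values, with an absolute constant (Theorem 3.1).
- For subadditive $g$, a model-independent number of values still suffices, provided $g((1+\eta)x)/g(x)\to1$ uniformly in $x$ as $\eta\to0$ (Theorem 3.1).
- Already $g(x)=\min(x,1)$ requires order $\varepsilon^{-2}$ values (Theorem 4.1). So the concave class needs exactly $(2+o(1))\log_2(1/\varepsilon)$ bits. The logarithmic gap in the number of values is left open.
- For self-similar $g$, a model-independent bound exists for every $\varepsilon$ if and only if $g$ is subadditive (Theorem 4.2).

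Additive estimates do not give the first two results, since arbitrarily many scales of reward may contribute equally to the optimum. We record utility on a geometric grid by unbiased random rounding, an idea that goes back to the approximate counter of Morris[10]. The new step is to keep only $K$ consecutive grid points at each time and state. Their position is determined by backward induction, together with the optimality equation, from the law of the future maximum of the record.

Section 2 fixes the model and the class of policies. Section 3 gives the construction, and Section 4 contains the two converse results.

## 2. Preliminaries

An MDP is given by $(S,\{A(i)\}_{i\in S},q,r)$ and a discount factor $0<\beta<1$. As in [7], $S$ is countable and the following conditions hold.

(i) Each $A(i)$ is a nonempty compact metric space.

(ii) The transition probability $q_{ij}(a)$ and the reward $r(i,a,j)$ are continuous in $a$.

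(iii) $0\le r\le M$.

Write $X_t,\Delta_t$ for the state and the action at time $t$, and put

$$r_t:=\beta^t r(X_t,\Delta_t,X_{t+1}),\qquad \mathcal B_t:=\sum_{s=0}^t r_s,\qquad \mathcal B:=\sum_{s=0}^\infty r_s\le u:=\frac{M}{1-\beta}.$$

Let $\Pi$ be the set of all randomized history-dependent policies. For $g\in C[0,u]$ and an initial distribution $\nu$, set $V(\nu):=\sup_{\pi\in\Pi}E^\nu_\pi g(\mathcal B)$. We write $i$ for the point mass at $i$.

A *$K$-policy* has a memory $m_t\in\{1,\dots,K\}$ and takes the action $\Delta_t=f_t(X_t,m_t)$. The memory $m_0$ is drawn from a law $\varphi_0(\cdot|X_0)$, and $m_{t+1}$ from a law $\varphi_{t+1}(\cdot|m_t,X_t,X_{t+1})$. Conditioning on the history of states and actions turns a $K$-policy into a member of $\Pi$. It is *pure* if all the laws $\varphi_t$ are point masses.

**Lemma 2.1.** *Let $g\in C[0,u]$.*

(i) *For each $K$-policy and each $\nu$, some pure $K$-policy has at least the same expected utility under $\nu$.*

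(ii) *Every sequence of $K$-policies has a subsequence along which $E^i g(\mathcal B)$ converges, for all $i\in S$, to the expected utility of a single $K$-policy.*

*Proof.* For (i), draw in advance an independent sample from each of the countably many laws $\varphi_t(\cdot|\cdots)$. A trajectory uses each law at most once, so the policy is a mixture of pure ones.

For (ii), choose a subsequence along which all the actions $f_t(i,m)$ and all these laws converge. For fixed $T$, the probability of each path $(X_0,m_0,\dots,X_T,m_T)$ converges, and so does $\mathcal B_{T-1}$ on that path. By Scheffé's lemma $E^i g(\mathcal B_{T-1})$ converges to its value under the limit policy. Finally, $|\mathcal B-\mathcal B_{T-1}|\le\beta^Tu$ and $g$ is uniformly continuous. □

Call $g\in C[0,u]$ a *subadditive utility* if it is nondecreasing, $g(0)=0<g(u)$, and $g(x+y)\le g(x)+g(y)$ whenever $x+y\le u$. The last condition is automatic when $g$ is concave. We extend $g$ by the constant $g(u)$ beyond $u$, which preserves subadditivity. Since $g(x)>0$ for $x>0$, we may define

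$$\omega(\eta):=\sup_{x>0}\frac{g((1+\eta)x)}{g(x)}-1 .$$

Let $\hat g$ be the least concave majorant of $g$ on $[0,\infty)$. The bound $\hat g\le 2g$ below is Stechkin's classical lemma.

**Lemma 2.2.** *Let $g$ be a subadditive utility. Then $g=h\circ\hat g$, where $h$ is nondecreasing on $[0,g(u)]$ and $z/2\le h(z)\le z$. Moreover,*

$$h(z')\le(1+\varepsilon)h(z)+C(z'-z)^+\quad\text{for all } z,z' \tag{2.1}$$

*holds with $(\varepsilon,C)=(\omega(\eta),2/\eta)$ for every $0<\eta\le1$. If $g$ is concave, it holds with $(\varepsilon,C)=(0,1)$.*

*Proof.* For $x>0$, subadditivity gives $g(y)\le(1+y/x)g(x)$ for all $y$. The right side is affine in $y$, so $\hat g(x)\le2g(x)$ and $\hat g(0)=0$. Thus $\hat g$ is continuous and increases strictly until it reaches $g(u)$.

Suppose $\hat g(x)>g(x)$, and let $(x_1,x_2)$ be the component of $\{\hat g>g\}$ containing $x$. By minimality $\hat g$ is affine on it, and $\hat g=g$ at both ends. Its slope there is

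$$\frac{\hat g(x)-g(x_1)}{x-x_1}\ge\frac{\hat g(x)-g(x)}{x}>0. \tag{2.2}$$

In particular $\hat g(x)=g(u)$ implies $g(x)=g(u)$. Hence $h$ is well defined and has the stated bounds.

For Eq.(2.1) it is enough to take $z=\hat g(x)$ and $z'=\hat g(y)$ with $x<y$. The inequality is clear if $y\le(1+\eta)x$. Otherwise we use

$$g(y)\le g(x)+\{\hat g(x)-g(x)\}+(z'-z).$$

If the term in braces is at most $\omega(\eta)g(x)$, we are done. If it is larger, then $g(x_2)\ge\hat g(x)>(1+\omega(\eta))g(x)$, so $x_2>(1+\eta)x$. Eq.(2.2) then gives $z'-z\ge\eta\{\hat g(x)-g(x)\}$, and Eq.(2.1) follows. For concave $g$, $h$ is the identity. □

## 3. Near $g$-optimality

In this section we derive an optimality equation whose maximizers form a $K$-policy. Fix a subadditive utility $g$, an integer $K\ge100$, and integers $T,N\ge1$ which will later tend to infinity. Put

$$\varepsilon_K:=\sqrt{\frac{\log K}{K}},\qquad k:=\lfloor K/2\rfloor,\qquad \rho:=K^{1/k},\qquad\delta:=\rho-1 .$$

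Since $(\log K)/k\le2.03\,\varepsilon_K^2<0.1$, we have $\sqrt\delta\le\frac32\varepsilon_K<1$.

For $s\ge0$ define $\psi_s$ on $[0,g(u)]$ by $\psi_s(\hat g(x)):=\hat g(x+s)$. It is continuous in $(s,z)$, and concavity gives

$$\psi_s(z)\ge z,\qquad 0\le\psi_s(z')-\psi_s(z)\le z'-z\quad(z\le z'). \tag{3.1}$$

The *levels* are $z_n:=g(u)\rho^{\,n-N}$ for $0\le n\le N$. For $x\in[z_0,z_N]$, let $\langle x\rangle$ be the random variable with mean $x$ supported on the two levels adjacent to $x$. If $x$ is a level, then $\langle x\rangle=x$.

Given maps $\sigma_t(i,\cdot)$ from levels to levels, we attach to the MDP the *record*

$$Z_0^-:=z_0,\qquad Z_t:=\sigma_t(X_t,Z_t^-),\qquad Z_{t+1}^-:=\langle\psi_{r_t}(Z_t)\rangle\quad(0\le t<T), \tag{3.2}$$

with fresh randomness for each rounding. Note that $Z_{t+1}^-\ge Z_t$.

The maps $\sigma_t$ and the actions are defined together, backwards from $Q_T(i,z):=h(z)$. Suppose that everything has been defined after time $t$. For each level $z$ let

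$$U_t(i,z):=\max_{a\in A(i)}\sum_{j\in S}q_{ij}(a)\,E\,Q_{t+1}\bigl(j,\langle\psi_{\beta^tr(i,a,j)}(z)\rangle\bigr). \tag{3.3}$$

The sum is continuous in $a$, by boundedness of $Q_{t+1}$ and Scheffé's lemma. Let $a_t(i,z)$ be a maximizer.

The process that starts from $X_t=i$, $Z_t=z$ and uses $\Delta_s=a_s(X_s,Z_s)$ for $t\le s<T$ is now determined, because it does not involve $\sigma_t$. Say that $z$ is *rising* at $(t,i)$ if this process satisfies

$$P\Bigl(\max_{t<s\le T}Z_s^-\ge Kz\Bigr)\ge K^{-1/2}.$$

The top level is not rising. Let $b=b_t(i)$ be the least $n\ge0$ such that $z_{n+1}$ is not rising. Thus $z_b$ is rising whenever $b\ge1$. Set

$$\sigma_t(i,z_n):=\begin{cases}z_b,&n<b,\\ z_n,&b\le n<b+K,\\ z_{b+1},&n\ge b+K,\end{cases} \tag{3.4}$$

$$Q_t(i,z):=h(z)\,1\{\sigma_t(i,z)<z\}+U_t(i,\sigma_t(i,z)). \tag{3.5}$$

Let $\pi^{T,N}$ take the action $a_t(X_t,Z_t)$ for $t<T$ and follow a fixed stationary policy afterwards. Given $(t,X_t)$, the record $Z_t$ has at most $K$ possible values, so $\pi^{T,N}$ is a $K$-policy.

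Call $t<T$ a *lift* if $Z_t>Z_t^-$, and a *drop* if $Z_t<Z_t^-$. Time $0$ is never a drop. Let $\mathcal T$ consist of the drops and the time $T$, and put

$$\Theta:=\sum_{t\in\mathcal T}h(Z_t^-).$$

With the maps $\sigma_t$ fixed, Eq.(3.3) and Eq.(3.5) are the finite-horizon optimality equations for the payoff $\Theta$. Hence

$$E^i_\pi\Theta\le Q_0(i,z_0)\quad\text{for every }\pi\in\Pi, \tag{3.6}$$

and $E^i\Theta=Q_0(i,z_0)$ when $\Delta_t=a_t(X_t,Z_t)$.

To compare $\Theta$ with $g(\mathcal B)$ we use a record without rounding. Let $Y_0:=Z_0$ and $Y_{t+1}^-:=\psi_{r_t}(Y_t)$. For $1\le t<T$, let $Y_t:=Z_t$ at a drop, $Y_t:=\max(Y_t^-,Z_t)$ at a lift, and $Y_t:=Y_t^-$ otherwise.

**Lemma 3.1.** *For any nonanticipating choice of actions, which may depend on the record,*

$$E\sum_{t\in\mathcal T}|Z_t^--Y_t^-|\le6\,\varepsilon_K\,E\,\Theta .$$

*Proof.* Let $\chi(x,y):=(x-y)^2/(x+y)$. By Eq.(3.1), applying $\psi_s$ to both arguments does not increase $\chi$. Also

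$$\frac{\partial^2\chi}{\partial x^2}=\frac{8y^2}{(x+y)^3}\le\frac2x .$$

Let $x=\psi_{r_t}(Z_t)$, and let $z\ge Z_t$ be the largest level not above $x$. The variance of $\langle x\rangle$ is at most $\delta z(x-z)$. So rounding increases the conditional mean of $\chi$ by at most $\delta(x-z)\le\delta(x-Z_t)$, and

$$E\bigl[\chi(Z_{t+1}^-,Y_{t+1}^-)-\chi(Z_t,Y_t)\bigr]\le\delta\,E[Z_{t+1}^--Z_t]. \tag{3.7}$$

A lift does not increase $\chi$, and a drop sets it to zero. The record does not decrease between drops, so $\sum_{t<T}(Z_{t+1}^--Z_t)\le\sum_{t\in\mathcal T}Z_t^-$. Put $L:=E\sum_{t\in\mathcal T}Z_t^-$. Summing Eq.(3.7) yields

$$E\sum_{t\in\mathcal T}\chi(Z_t^-,Y_t^-)\le\delta L .$$

If $e$ denotes the left side in the lemma, the Cauchy–Schwarz inequality gives $e^2\le\delta L(2L+e)$. Since $\delta<1$, this implies $e\le2\sqrt\delta\,L$. Finally $L\le2E\Theta$ by Lemma 2.2. □

The next lemma is where the choice of $b_t(i)$ is used. Let $Z^*:=\max_{t\le T}Z_t^-$, and let $G$ be the maximum of $z_0$ and the values $Z_t$ at the lifts.

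**Lemma 3.2.** *Under $\pi^{T,N}$, from any initial state,*

$$EG\le z_0+K^{-1/2}EZ^*, \tag{3.8}$$

$$(1-K^{-1/2})E\Theta\le Eh(Z^*)+\frac{EZ^*}{K-1}. \tag{3.9}$$

*Proof.* Let $x>z_0$. On $\{G\ge x\}$, stop at the first lift $t$ with $Z_t\ge x$. The level $Z_t$ is rising at $(t,X_t)$. By the Markov property,

$$P(Z^*\ge Kx)\ge K^{-1/2}P(G\ge x).$$

Integration over $x>z_0$ gives Eq.(3.8).

Call $t\in\mathcal T$ *clean* if $Z_s^-\le Z_t^-/K$ for all $t<s\le T$. The time $T$ is clean. At a drop we have $Z_t^-\ge\rho^Kz_b$, and $Z_t=z_{b+1}$ is not rising. So, with conditional probability at least $1-K^{-1/2}$, every later $Z_s^-$ is less than $Kz_{b+1}=\rho^{k+1}z_b$. Being a level, it is then at most

$$\rho^kz_b\le\rho^{k-K}Z_t^-\le Z_t^-/K.$$

It follows that

$$(1-K^{-1/2})E\Theta\le E\sum_{t\text{ clean}}h(Z_t^-).$$

The values $Z_t^-$ at successive clean times are at most $Z^*,Z^*/K,Z^*/K^2,\dots$. Since $h$ is nondecreasing and $h(z)\le z$, Eq.(3.9) follows. □

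We can now prove the main result.

**Theorem 3.1.** *Let $g$ be a subadditive utility, let $K\ge2$, and put $\varepsilon_K=\sqrt{(\log K)/K}$. There is a $K$-policy $\pi^*$ such that, for all $\nu$ and all $0<\eta\le1$,*

$$E^\nu_{\pi^*}g(\mathcal B)\ge\Bigl(1-2\omega(\eta)-\frac{28\,\varepsilon_K}{\eta}\Bigr)V(\nu). \tag{3.10}$$

*If $g$ is concave, then for all $\nu$*

$$E^\nu_{\pi^*}g(\mathcal B)\ge(1-14\,\varepsilon_K)\,V(\nu). \tag{3.11}$$

*For each fixed $\nu$, a pure $K$-policy satisfies the same bounds.*

*Proof.* Take a pair $(\varepsilon,C)$ from Lemma 2.2, and note that $C\ge1$. We prove the bound with the factor $1-2\varepsilon-14C\varepsilon_K$. We may assume that this factor is positive, which forces $K\ge100$. Fix $i\in S$ and write $Q:=Q_0(i,z_0)$.

The times in $\mathcal T$ divide the horizon into episodes. For $t\in\mathcal T$, let $t'$ be the preceding drop, or $0$ if there is none, and put $R_t:=r_{t'}+\dots+r_{t-1}$. An episode starts at a level which is at most $G$ if $t'=0$, and at most $Z^*/K$ otherwise. Every lift is to a level at most $G$. Induction along the episode, using Eq.(3.1) and the definition of $\psi_s$, therefore gives

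$$\hat g(R_t)\le Y_t^-\le\hat g(R_t)+G+Z^*/K. \tag{3.12}$$

First let $\pi\in\Pi$ be arbitrary. By subadditivity, Eq.(3.12) and Eq.(2.1),

$$g(\mathcal B_{T-1})\le\sum_{t\in\mathcal T}g(R_t)\le\sum_{t\in\mathcal T}h(Y_t^-)\le(1+\varepsilon)\Theta+C\sum_{t\in\mathcal T}|Z_t^--Y_t^-| .$$

Lemma 3.1 and Eq.(3.6) yield

$$V_T(i):=\sup_{\pi\in\Pi}E^i_\pi g(\mathcal B_{T-1})\le(1+\varepsilon+6C\varepsilon_K)\,Q. \tag{3.13}$$

Next use $\pi^{T,N}$, so that $E\Theta=Q$. The record decreases only at drops, so the last time $\tau$ with $Z_\tau^-=Z^*$ belongs to $\mathcal T$. In particular $EZ^*\le2Q$. By Eq.(3.12) at $\tau$ and Eq.(2.1) with $z=\hat g(\mathcal B)$,

$$h(Z^*)\le(1+\varepsilon)g(\mathcal B)+C\bigl(G+Z^*/K+|Z_\tau^--Y_\tau^-|\bigr).$$

Taking expectations and applying Lemmas 3.1 and 3.2, we obtain

$$(1+\varepsilon)Eg(\mathcal B)+Cz_0\ge\Bigl\{1-C\Bigl(6\varepsilon_K+\frac3{\sqrt K}+\frac5K\Bigr)\Bigr\}Q\ge(1-8C\varepsilon_K)\,Q .$$

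Together with Eq.(3.13), this gives

$$E^i_{\pi^{T,N}}g(\mathcal B)\ge(1-2\varepsilon-14C\varepsilon_K)V_T(i)-Cz_0 .$$

The policy $\pi^{T,N}$ does not depend on $i$, $\varepsilon$ or $C$. Let $T=N\to\infty$. Then $z_0\to0$ and $V_T(i)\to V(i)$, and Lemma 2.1(ii) supplies one $K$-policy $\pi^*$ satisfying the bounds for every $i$. They extend to every $\nu$, because $V(\nu)\le\sum_i\nu(i)V(i)$. The last assertion is Lemma 2.1(i). □

**Remark 1.** For concave $g$, Eq.(3.11) gives relative error $\varepsilon$ with $K=O(\varepsilon^{-2}\log(1/\varepsilon))$ as $\varepsilon\to0$. No Lipschitz condition is involved, so the utilities $x^\alpha$, $0<\alpha<1$, are covered uniformly in $\alpha$. If $g(0)\ne0$, the result applies to $g-g(0)$.

**Remark 2.** For a subadditive utility with $\omega(0+)=0$, Eq.(3.10) gives any prescribed relative error with $K$ depending only on that error and on $\omega$. For example, suppose that the average utility $g(x)/x$ is nonincreasing, which allows $g$ to have convex stretches. Then $\omega(\eta)\le\eta$, and the choice $\eta=\sqrt{\varepsilon_K}$ bounds the relative loss by $30((\log K)/K)^{1/4}$.

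## 4. Memory requirements

We first show that the exponent in Eq.(3.11) cannot be improved. For counters without a clock, the order $K^{-1/2}$ is suggested by the variance bound of Aldous and Shepp[2]. To handle a clock we use increments of many different sizes, as Aden-Ali et al.[1] do in their lower bound for approximate counting. The stopping estimate in the next proof is due to Burkholder[5].

Let $N=4^J$ with $J\ge1$, and let $\xi_0,\dots,\xi_{N-1}$ be independent. The variable $\xi_0$ is uniform on $\{0,\dots,N-1\}$. For $t\ge1$, $\xi_t$ is uniform on $\{0,\dots,3^j-1\}$, where $4^j$ is the largest power of $4$ dividing $t$. Put $W_t:=\xi_0+\dots+\xi_t$ and $\mathcal F_t:=\sigma(\xi_0,\dots,\xi_t)$, with $\mathcal F_{-1}$ trivial. Then

$$W_{N-1}\le N+\sum_{j<J}\frac{3N}{4^{j+1}}\,3^j\le4N. \tag{4.1}$$

**Lemma 4.1.** *Let $N\ge2K$, and let $(D_t)_{-1\le t<N}$ be an $(\mathcal F_t)$-martingale with $D_{-1}=0$. If $W_t+D_t$ takes at most $K$ values for each $0\le t<N$, then*

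$$e:=E|D_{N-1}|\ge\sqrt N/112 .$$

*Proof.* Since $W_0$ takes $N>K$ values, $e>0$. Put $D_N:=D_{N-1}$ and $d_t:=D_t-D_{t-1}$. Let $\tau$ be the first time with $|D_t|>8e$, or $N$ if there is none. Doob's inequality gives $P(\tau<N)\le1/8$.

Define the adapted variables $d_t^*:=d_t1\{t<\tau\}$ and $D_t^*:=\sum_{s\le t}d_s^*$. Taking expectations in the identity

$$\sum_{t<\tau}d_t^2+D_{\tau-1}^2=2D_\tau D_{\tau-1}-2\sum_{t\le\tau}D_{t-1}d_t$$

shows that $\sum_tE(d_t^*)^2\le16e^2$. Moreover,

$$c_t:=E\bigl|E[d_t^*|\mathcal F_{t-1}]\bigr|\le E\bigl[|d_t|1\{\tau=t\}\bigr].$$

Since $|d_\tau|\le2|D_\tau|$, we have $\sum_tc_t\le2e$.

For an interval $I$ of times let

$$w(I):=\Bigl(\sum_{t\in I}E(d_t^*)^2\Bigr)^{1/2}+\sum_{t\in I}c_t .$$

Splitting $d_t^*$ into its conditional mean and a martingale difference gives $E|\sum_{t\in I'}d_t^*|\le w(I)$ for every interval $I'\subset I$. For $0\le n<N$ and $0\le j\le J$, put $n_j:=4^j\lfloor n/4^j\rfloor$ and $I_j(n):=[n_j,n_j+4^j)$. By Jensen's inequality,

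$$\frac1N\sum_{n<N}w(I_j(n))\le\frac{4e\,2^j}{\sqrt N}+\frac{2e\,4^j}{N}\le\frac{6e\,2^j}{\sqrt N}. \tag{4.2}$$

Let $\zeta$ be uniform on $[0,1)$ and independent of everything else, and put $F_s:=\lfloor D_s^*+\zeta\rfloor$. Then $F_{-1}=0$ and $E|F_s-F_{s'}|=E|D_s^*-D_{s'}^*|$.

Fix $n$. Let $\mathcal E$ be the set of integers $\lfloor x+\zeta\rfloor$, where $x$ ranges over the possible values of $W_n+D_n$. It depends only on $\zeta$ and has at most $K$ elements. Write $p(s):=P(W_n+F_s\in\mathcal E)$. Then $p(n)\ge7/8$. Every atom of $W_n$ has mass at most $1/N$, so $p(-1)\le1/2$.

We pass from $n$ to $-1$ through the times $n_0-1,\dots,n_J-1$. Since $n_0=n$ and the $F_s$ are integers,

$$|p(n)-p(n_0-1)|\le w(I_0(n)).$$

For $j<J$, the summand $\xi_{n_j}$ of $W_n$ is uniform on at least $3^j$ consecutive integers. It is independent of $\zeta$ and the other summands, and these determine $F_{n_j-1}$ and $F_{n_{j+1}-1}$. A shift by an integer $d$ changes its law by at most $|d|3^{-j}$ in total variation. Hence

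$$|p(n_j-1)-p(n_{j+1}-1)|\le3^{-j}w(I_{j+1}(n)).$$

Add these inequalities, average over $n$, and use Eq.(4.2):

$$\frac38\le\frac{6e}{\sqrt N}\Bigl(1+\sum_{j\ge0}\frac{2^{j+1}}{3^j}\Bigr)=\frac{42e}{\sqrt N}.$$

This proves the lemma. □

In the examples below, each state other than one absorbing state without reward can be visited at only one time. We may therefore prescribe the discounted rewards directly, dividing a reward at time $t$ by $\beta^t$.

**Theorem 4.1.** *Let $g(x)=\min(x,1)$. For every $K\ge1$ and $0<\beta<1$ there are a finite MDP and a state $i$ with $V(i)>0$ such that every $K$-policy $\pi$ satisfies*

$$E^i_\pi g(\mathcal B)\le\bigl(1-10^{-5}K^{-1/2}\bigr)V(i).$$

*Proof.* Choose $N=4^J$ with $2K\le N<8K$, and put $H:=8N$. After rescaling we may take $g(x)=\min(x,H)$.

There is a single state at each of the times $0,2,\dots,2N$. At time $2t<2N$ the process moves to a state displaying $\xi_t$ and pays $\xi_t$. At time $2N$ an action $a\in\{0,\dots,H\}$ is chosen. It pays $a$ with probability $1-a/(3H)$ and nothing otherwise, and the process is then absorbed.

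Put $a^*:=H-W_{N-1}$, which lies in $[H/2,H]$ by Eq.(4.1). The conditional expected utility of the action $a$ is

$$W_{N-1}+\Bigl(1-\frac a{3H}\Bigr)\min(a,a^*).$$

Its slope in $a$ is at least $1/3$ below $a^*$ and at most $-1/6$ above $a^*$. So $a^*$ is optimal, and a policy loses at least $E|a-a^*|/6$.

By Lemma 2.1(i) it suffices to consider a pure $K$-policy. For such a policy $E[a|\mathcal F_t]$ is a function of the memory at time $2t+2$. Define

$$D_t:=E[a^*-a|\mathcal F_t]-E[a^*-a].$$

Then $W_t+D_t$ differs from $-E[a|\mathcal F_t]$ by a constant, so it takes at most $K$ values. Lemma 4.1 gives $2E|a-a^*|\ge\sqrt N/112$. Since $V(i)\le8N$, the relative loss is at least $1/(10752\sqrt N)>10^{-5}K^{-1/2}$. □

We turn to the role of subadditivity. Call $g$ on $[0,\infty)$ *self-similar* if $g(\Lambda x)=\mu g(x)$ for all $x$ and some $\Lambda,\mu>1$. Such a function may have any shape on $[1,\Lambda]$ that is compatible with its end values. The proof below repeats a small example under a small risk of ruin, a device also used in [8].

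**Theorem 4.2.** *Let $g$ be continuous, nondecreasing and self-similar on $[0,\infty)$, and positive on $(0,\infty)$. The following are equivalent.*

(i) *For every $\varepsilon>0$ there is a $K$ such that every MDP of Section 2 has a $K$-policy $\pi$ with $E^\nu_\pi g(\mathcal B)\ge(1-\varepsilon)V(\nu)$ for all $\nu$.*

(ii) *$g$ is subadditive.*

*If* (ii) *fails, then* (i) *fails already for finite MDP's with any fixed discount factor.*

*Proof.* Self-similarity gives $g(0)=0$. Together with uniform continuity on $[1,2\Lambda]$, it gives $g((1+\eta)x)/g(x)\to1$ uniformly in $x>0$ as $\eta\to0$. Truncating $g$ at $u$ does not increase the supremum of this ratio. So (ii) implies (i) by Theorem 3.1.

Conversely, suppose that $g(x+y)=g(x)+g(y)+2d$ with $x,y,d>0$. Replacing $(\Lambda,\mu)$ by a high power, we may assume that

$$\mu\ge2,\qquad g(y+x/\Lambda)\le g(y)+d,\qquad g(x+y/\Lambda)\le g(x)+d/4. \tag{4.3}$$

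Fix $K$ and put $n:=4K$. A *round* proceeds as follows. A type $j\in\{1,\dots,n\}$ is drawn with probability $\mu^{-j}$ and pays $\Lambda^jx$. With the remaining probability no type is drawn and nothing is paid. All outcomes then move to a common state, where at most one option $l\in\{1,\dots,n\}$ is chosen. Option $l$ pays $\Lambda^ly$ and has *price* $\mu^l(g(y)+d)$.

Let $R$ be the total reward of the round. Let its *cost* $\kappa$ be $n(g(x)+d/2)$ plus the price of the chosen option. For type $j$, consider the increase of $g(R)$ due to option $l$, less the price of that option. By Eq.(4.3) this quantity is

- at most $0$ if $l>j$, and also if no type was drawn;
- equal to $\mu^jd$ if $l=j$;
- at most $\mu^jd/4$ if $l<j$.

A pure $K$-policy uses at most $K$ options at the common state. Whatever its memory at the start of the round,

$$Eg(R)-E\kappa\le ng(x)+Kd+\frac{nd}4-n\Bigl(g(x)+\frac d2\Bigr)=0. \tag{4.4}$$

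The policy that takes option $j$ for type $j$, and no option otherwise, has $Eg(R)=ng(x+y)$ and $E\kappa=n(g(x+y)-d/2)$. For this policy,

$$Eg(R)=\gamma^{-1}E\kappa,\qquad\gamma:=1-\frac d{2g(x+y)}<1. \tag{4.5}$$

Now play rounds $0,\dots,m$ in succession. After a round of cost $\kappa$, let *ruin* end the process with probability $\theta\kappa$, where $\theta>0$ is small enough for this to be a probability. Rewards already received are kept. Let $R_s,\kappa_s$ be the reward and cost of round $s$, both zero if it is not played. Then

$$\theta\sum_sE\kappa_s=P(\text{ruin}).$$

By Eq.(4.4), every pure $K$-policy has $\sum_sEg(R_s)\le1/\theta$. Under the policy of Eq.(4.5), $P(\text{ruin})\to1$ as $m\to\infty$, so the same sum tends to $1/(\gamma\theta)$. Fix a large $m$.

It remains to turn this sum into an expected utility. For a large integer $v$, multiply the rewards of round $s$ by $\Lambda^{vs}$. Between consecutive rounds insert an independent lottery which continues with probability $\mu^{-v}$ and otherwise ends the process. Let $R_s$ now denote the unscaled rewards in the run where all lotteries continue. The preceding estimates apply to that run. Conditioning on the lotteries and using self-similarity gives

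$$Eg(\mathcal B)=\sum_{s=0}^m\alpha_s\,E\,g\Bigl(\sum_{s'\le s}\Lambda^{v(s'-s)}R_{s'}\Bigr),$$

where $\alpha_s=1-\mu^{-v}$ for $s<m$ and $\alpha_m=1$. The $R_s$ are bounded independently of $v$. Hence $Eg(\mathcal B)-\sum_sEg(R_s)\to0$ as $v\to\infty$, uniformly over policies.

So, for every $K$ and every $\gamma'\in(\gamma,1)$, there is a finite MDP with positive optimum in which no pure $K$-policy earns the fraction $\gamma'$ of it. By Lemma 2.1(i) the same holds for all $K$-policies. Since $\gamma$ does not depend on $K$, (i) fails. □

**Remark 3.** For the power utility $x^\alpha$ with $\alpha>0$, property (i) of Theorem 4.2 holds exactly when $\alpha\le1$.
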